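# Exact Privacy Conditions for Second-order Consensus under Collusion, with Known or Paillier-Encrypted Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a coalition of honest-but-curious agents can infer about the initial states of discrete-time double integrators that run the standard consensus law on a connected undirected graph. The Paillier-based theorem of Fang, Zamani and Chen covers agents with at least two neighbors and sufficiently small weight variations. We keep their control law, but let each agent decrypt only its total input. Weights are randomized during two steps only, over a range of any width.

For exact arithmetic and ideal encryption, we determine which linear functions of the initial state each coalition learns. All others are private, in the sense that they cannot be recovered exactly, for almost every initial state. With two-hop messages, an agent is private if and only if another honest agent lies within distance two. With longer relays, privacy holds against any $N-2$ of the $N$ agents. We also give a total variation bound, which extends to a finite-precision implementation under Paillier's assumption.

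Finally, for independent, continuously distributed weights that are known to their endpoints, we find the exact consensus rate at which a neighbor of the coalition loses its privacy, including the critical case.

## 1 Introduction

Networked controllers exchange data that their owners may wish to conceal, and this has made encrypted control an active subject [2]. Consensus is a basic test case. Convergence on a fixed graph is well understood for first-order [3] and second-order agents [4], but the usual protocols show each agent's state to its neighbors.

For first-order agents, initial states can be concealed by noise [5, 6], zero-sum masks [7], state decomposition [8], or Paillier encryption with secret weights [9]. The guarantees in [7, 8, 9] require an honest neighbor. Ye et al. [10] prove, in their protocol model, that privacy is impossible when all neighbors collude. Zhang et al. [11] address neighbor collusion with Shamir sharing and a different first-order update. General multiparty computation [15] can compute an average and reveal nothing else. A prescribed feedback law poses a different problem, because every agent must see the input that it applies. The protocols of [12, 13] deliver only that input, but neighborhood aggregates can themselves permit reconstruction [14].

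Fang, Zamani and Chen [1] carried the method of [9] over to second-order agents; see [22] for a later treatment with input constraints. Theorem 3 of [1] states that consensus is reached when the weights vary little enough, and that an agent with more than one neighbor keeps its initial state from them. The privacy argument counts unknowns and does not treat collusion. It is also argued there that no encryption can protect an agent with a single neighbor. For known weights, [1] bounds the error of one estimator and suggests that slow consensus preserves privacy, without a lower bound for other estimators.

The present paper makes two contributions. Both concern honest-but-curious coalitions on connected undirected graphs.

The first is Theorem 3, which removes the neighbor condition and the small-variation condition under the same control law. In the exact-arithmetic model of [1], it identifies the linear functions that any coalition learns as sums over explicit blocks of honest agents. An agent can be protected when it has one neighbor, and also when all its neighbors collude. This relies on encrypted relaying and is therefore a computational guarantee. Generic initial states with equal block sums produce views at total variation distance $O(1/\Lambda)$, where $\Lambda$ is the logarithmic range of the weight factors and their signs are random. A large $\Lambda$ causes a large transient, while for small $\Lambda$ the bound is informative only for nearby states.

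The second is Theorem 2. Suppose that the weights are drawn independently at every step from fixed densities of bounded variation, and are known to their endpoints only. In exact arithmetic, a neighbor of the coalition is private if and only if it has an honest neighbor and the almost-sure convergence factor exceeds $1-\gamma_1/\gamma_2$. Here $\gamma_1$ and $\gamma_2$ are the position and velocity gains.

Several ingredients are borrowed. Ruan, Gao and Wang [9] introduced factored weights, absorbed a change of initial state into the first weights, and observed that encryption can stop afterwards. Leakage of component sums appears in [7], aggregated inputs in [12], and multiplication of shares by homomorphic encryption in [20]. What is new here is the exact analysis of the second-order closed loop.

Section 2 collects the tools. Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

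## 2 Preliminaries

### 2.1 Graph Theory

Let $\mathcal G=(\mathbb V,\mathbb E)$ be a simple connected undirected graph with $N\ge2$ nodes and $m$ edges. Orient each edge arbitrarily. For $e=(i,j)$, let $b_e\in\mathbf R^N$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Weights $a=(a_e)$ define the Laplacian $\sum_e a_eb_eb_e^{\mathsf T}$.

If $y\in\mathbf R^N$ sums to zero on each component of a spanning subgraph, then

$$y=\sum_e t_eb_e,\qquad |t_e|\le\tfrac12\|y\|_1,\tag{1}$$

with $t$ supported on that subgraph. To see this, take a spanning tree of each component. For a tree edge $e=(i,j)$, let $t_e$ be the sum of $y$ over the side of $e$ that contains $i$.

### 2.2 Paillier Encryption

Write $\mathcal E_i$ for encryption under the public key of agent $i$. Modulo that key's modulus, $\mathcal E_i(y)^{\omega}\mathcal E_i(R)$ is an encryption of $\omega y+R$. It is distributed as a fresh encryption when $\mathcal E_i(R)$ is fresh. The scheme is semantically secure under the decisional composite residuosity (DCR) assumption [16].

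### 2.3 Probabilistic Tools

We write $\mathrm{TV}$ for total variation distance and use three known facts.

**(P1)** The least probability with which two coupled random variables can differ equals the TV distance of their laws. If the density of $Z$ has total variation $2\alpha$, then $\mathrm{TV}(Z+t,Z)\le\alpha|t|$.

**(P2)** (Carbery and Wright [17].) Let $P$ be a nonzero polynomial of degree at most $n$. Under the uniform law on a convex body,
$$\Pr(|P|\le\varepsilon\|P\|_{L^2})\le c\,n\,\varepsilon^{1/n},$$
where $c$ is absolute. For a law with bounded density on that body, the same inequality holds with a larger constant.

**(P3)** Let $G_1,G_2,\dots$ be i.i.d. invertible real matrices with $\mathrm E\log^2\max(\|G_1\|,\|G_1^{-1}\|)<\infty$. Then $\|G_k\cdots G_1\|^{1/k}$ tends almost surely to a constant $\lambda>0$ [18]. Suppose also that the semigroup generated by the support has unbounded image in the projective linear group, and preserves no finite union of proper nonzero subspaces. Then $k^{-1/2}\log(\lambda^{-k}\|G_k\cdots G_1\|)$ converges in law to a centered Gaussian with positive variance [19, Theorem 1.1].

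## 3 Main Results

We first study the closed loop with random weights. We then treat privacy with known weights, and finally with encrypted weights.

### 3.1 Second-order Systems

As in [1], the agents obey

$$p_i^{(k+1)}=p_i^{(k)}+v_i^{(k)},\qquad v_i^{(k+1)}=v_i^{(k)}+u_i^{(k)},\tag{2}$$

$$u_i^{(k)}=\sum_{j\in\mathbb N_i}a_{ij}^{(k)}\big(s_j^{(k)}-s_i^{(k)}\big),\qquad s_i=\gamma_1p_i+\gamma_2v_i.\tag{3}$$

Here $\mathbb N_i$ is the neighbor set, $a_{ij}=a_{ji}$, and $\gamma_2>\gamma_1>0$. Put
$$\rho=1-\gamma_1/\gamma_2\in(0,1).$$

For $x=(p,v)$ and $e=(i,j)$, let $\sigma_e(x)=s_j-s_i$ and $\sigma_e^{(k)}=\sigma_e(x^{(k)})$. A state is *regular* if $\sigma_e(x)\ne0$ for every edge; almost every state is regular. The *flow* on $e$ is $f_e=a_e\sigma_e$, so that $u=\sum_ef_eb_e$. With $g_e=(0,b_e)$, the closed loop is $x^{(k+1)}=F(a^{(k)})x^{(k)}$, where

$$F(a)x=(p+v,\,v)+\sum_ea_e\sigma_e(x)g_e.\tag{4}$$

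Note that $\sigma_e(g_{e'})=-\gamma_2b_e^{\mathsf T}b_{e'}$ is nonzero whenever $e$ and $e'$ share a node. In particular,

$$\sigma_e^{(k+1)}=-2\gamma_2\sigma_e^{(k)}a_e^{(k)}+\text{terms not involving }a_e^{(k)}.\tag{5}$$

**Definition 1.** The agents reach *average consensus* if $v_i^{(k)}\to\bar v$ and $p_i^{(k)}-\bar p-k\bar v\to0$ for all $i$, where $\bar p$ and $\bar v$ are the initial averages.

Since $\sum_iu_i=0$, this holds as soon as all differences between agents tend to zero.

**Lemma 1** ([4]; see [1, Lemma 1]). Constant positive weights yield consensus if the largest Laplacian eigenvalue $\mu_{\max}$ satisfies

$$(2\gamma_2-\gamma_1)\mu_{\max}<4.\tag{6}$$

A *coalition* is a nonempty set $\mathcal C\subsetneq\mathbb V$ of agents that follow the protocol and pool what they see. The other agents are *honest*. The graph, the gains and all distributions are public. Let $\mathrm P_x$ be the law of the coalition's view when the initial state is $x$. An estimator is any measurable function of that view.

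**Definition 2.** Let $\varphi$ be a linear function of the initial state. The coalition *learns* $\varphi$ if some estimator equals $\varphi(x)$ with $\mathrm P_x$-probability one for every $x$. The function is *private* if every estimator equals $\varphi(x)$ with $\mathrm P_x$-probability zero for almost every $x$.

**Lemma 2.** Suppose that $\varphi(z)\neq0$, and that $\mathrm{TV}(\mathrm P_x,\mathrm P_{x+\theta z})\to0$ as $\theta\to0$ for every regular $x$. Then $\varphi$ is private.

*Proof:* Fix an estimator and $\varepsilon>0$. Let $Z_\varepsilon$ be the set of regular states at which it is correct with probability at least $\varepsilon$. Take $x\in Z_\varepsilon$. If $\theta$ is small enough and $x+\theta z\in Z_\varepsilon$, then under $\mathrm P_x$ the estimator takes the value $\varphi(x+\theta z)$ with probability at least $\varepsilon/2$. These values are distinct, so there are at most $2/\varepsilon$ such $\theta$.

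Thus $Z_\varepsilon$ meets each line parallel to $z$ in a discrete, hence countable, set. By Fubini's theorem it has measure zero. Let $\varepsilon$ decrease to zero along a sequence. ∎

The following assumption is used in Theorems 1 and 2 only.

**Assumption 1.** The weights $a_e^{(k)}$ are mutually independent. The law of $a_e^{(k)}$ does not depend on $k$. It has a density of bounded variation whose support is a compact interval in $(0,\infty)$.

Let $\mathcal Q$ be the product of these intervals, and let $X=\{(p,v):\mathbf 1^{\mathsf T}p=\mathbf 1^{\mathsf T}v=0\}$. Both $X$ and its orthogonal complement are invariant under $F(a)$, and every $\sigma_e$ vanishes on the complement. In the rest of this subsection $F(a)$ is restricted to $X$. Let $\xi^{(k)}$ be the projection of $x^{(k)}$ onto $X$, and put
$$\Phi(l,k)=F(a^{(k-1)})\cdots F(a^{(l)}).$$

The polynomial $\det F(a)$ is nonzero, since it equals $1$ at $a=0$. By (P2) and Cramer's rule, $F(a^{(k)})$ is almost surely invertible and satisfies the moment condition of (P3). The *convergence factor*
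$$\lambda=\lim_{k\to\infty}\|\Phi(0,k)\|^{1/k}$$
is therefore almost surely a positive constant.

The next theorem shows that every edge sees this factor. Limit laws for entries of random matrix products are classical (see [19]); we prove directly the forms needed here.

**Theorem 1.** Let Assumption 1 hold and put $T=m+1$. Fix an edge $e$ and an initial state. Almost surely:

1. $\|\xi^{(k)}\|\le k^{2T}|\sigma_e^{(k+T)}|$ for all large $k$;
2. if $\sigma_e^{(0)}\ne0$, then $\sigma_e^{(k)}\ne0$ for all $k$, and $|\sigma_e^{(k)}|^{1/k}\to\lambda$;
3. $\|\Phi(0,k)\|\le\lambda^k\exp(-k^{1/3})$ for infinitely many $k$.

*Proof:* Let $\Pi_k$ be the set of products of $k$ matrices $F(a)$ with $a\in\mathcal Q$. We start with two spanning properties.

*(A) If $\xi\in X$ and $\sigma_{e_0}(\xi)\neq0$ for some edge $e_0$, then $\Pi_T\xi$ spans $X$.*

Let $S_k$ be the span of $\Pi_k\xi$. Varying one weight in (4) shows that $g_{e'}\in S_{k+1}$ whenever $\sigma_{e'}$ does not vanish on $S_k$. Hence $g_{e_0}\in S_1$. Moreover, $g_{e'}\in S_k$ implies $g_{e''}\in S_{k+1}$ for every $e''$ equal or adjacent to $e'$.

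By connectivity, $S_m$ and $S_{m+1}$ contain all the $g_{e'}$, and so contain $\{0\}\times\mathbf 1^\perp$. For $y\perp\mathbf 1$, the space $S_{m+1}$ also contains $F(a)(0,y)$, whose position part is $y$. Thus $S_T=X$.

*(B) The functionals $\sigma_e\circ\Psi$, $\Psi\in\Pi_T$, span the dual of $X$.*

Let $S_k^*$ be the corresponding span for $\Pi_k$. By (4), $\sigma_{e'}\in S^*_{k+1}$ whenever some member of $S_k^*$ is nonzero at $g_{e'}$. As before, $S_m^*$ and $S_{m+1}^*$ contain all the $\sigma_{e'}$.

For $e'=(i,j)$, the functional $\sigma_{e'}\circ F(a)$ equals $\gamma_1(v_j-v_i)$ plus a combination of the $\sigma$'s. So $S_T^*$ contains all velocity differences, and then all position differences. These span the dual of $X$.

*Part 1.* The quantity $\sigma_e(\Phi(0,T)\xi)$ is a polynomial of degree at most $T$ in the weights. By (B), its $L^2$ norm is a norm in $\xi$, and is therefore at least a constant times $\|\xi\|$. Condition on $\xi^{(k)}$ and apply (P2). The stated inequality fails with probability $O(k^{-2})$, and the Borel–Cantelli lemma applies.

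*Part 2.* Nonvanishing follows by induction from (5), since the weights have densities. For a linear map $Y$ of $X$, consider $\sigma_e(\Psi'Y\Psi\xi^{(0)})$ with $\Psi,\Psi'\in\Pi_T$. This is a polynomial of degree at most $2T$ in the weights of $\Psi$ and $\Psi'$. By (A) and (B) it is identically zero only if $Y=0$, so its $L^2$ norm is at least a constant times $\|Y\|$.

Take $Y=\Phi(T,k-T)$, which is independent of the first and last $T$ steps. By (P2) and the Borel–Cantelli lemma,
$$|\sigma_e^{(k)}|\ge k^{-4T}\|\Phi(T,k-T)\|\quad\text{for all large }k.$$
The $k$th root of the right side tends to $\lambda$. The opposite bound follows from $|\sigma_e^{(k)}|=O(\|\Phi(0,k)\|)$.

*Part 3.* We check the remaining hypotheses of (P3) for the semigroup $\Gamma$ generated by the invertible $F(a)$, $a\in\mathcal Q$.

Suppose that $\Gamma$ preserves a finite union of proper subspaces, and that the union contains some $\xi\ne0$. We may assume that some $\sigma_{e'}(\xi)$ is nonzero. Indeed, otherwise $s=0$ and $v\neq0$ at $\xi$, and we replace $\xi$ by $F(a)\xi$, for which $s=\gamma_1v\ne0$. By (A), each nonzero linear functional of $\Phi(0,T)\xi$ is a nonzero polynomial in the weights. So $\Phi(0,T)\xi$ almost surely lies outside the union, a contradiction.

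Suppose next that the projective image of $\Gamma$ is bounded. Its closure is a compact subsemigroup of a topological group, hence a compact group. Choose $a$ in the interior of $\mathcal Q$ with $F(a)$ invertible, and obtain $a'$ by changing one weight by a small $t\neq0$. Then $G=F(a')F(a)^{-1}$ lies projectively in that compact group. It must therefore be diagonalizable over the complex numbers, with eigenvalues of equal modulus.

However, $G=I+tR$ for a fixed matrix $R$ of rank one, and $\dim X\ge2$. If $\operatorname{tr}R\ne0$, the eigenvalues $1$ and $1+t\operatorname{tr}R$ have different moduli. If $\operatorname{tr}R=0$, then $G$ is not diagonalizable. This is again a contradiction.

Put $W_k=\log(\lambda^{-k}\|\Phi(0,k)\|)$. By (P3), $\Pr(W_k\le-k^{2/5})\to1/2$. Hence the event $\liminf k^{-1/3}W_k=-\infty$ has probability at least $1/2$. Removing finitely many invertible initial factors changes $W_k$ by a bounded amount. By Kolmogorov's zero–one law, the event has probability one. ∎

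### 3.2 Privacy-preserving Consensus under Collusion

#### 3.2.1 Confidentiality with Known Weights

Suppose that each weight is known to its two endpoints and to nobody else. Receiving the flow on an edge is then equivalent to receiving the neighbor's $s_j$. The coalition's view consists of its own initial states, the weights of all edges that meet $\mathcal C$, and the values $s_j^{(k)}$ of its neighbors, for all $k\ge0$.

**Theorem 2.** Consider (2) and (3) in exact arithmetic, with this view and under Assumption 1. Let Bob be an honest agent with a neighbor Alice in $\mathcal C$.

(a) If Bob has no honest neighbor, or if $\lambda\le\rho$, then $\mathcal C$ learns $p_B^{(0)}$ and $v_B^{(0)}$.

(b) If Bob has an honest neighbor and $\lambda>\rho$, then $p_B^{(0)}$ and $v_B^{(0)}$ are both private.

*Proof:* (a) The coalition knows $s_B^{(0)}$, so it suffices to find one of the two coordinates. If Bob has no honest neighbor, the coalition knows $u_B^{(0)}$. It obtains $v_B^{(0)}$ from $s_B^{(1)}-s_B^{(0)}=\gamma_1v_B^{(0)}+\gamma_2u_B^{(0)}$.

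Now let $\lambda\le\rho$. Put $e=(A,B)$ and $y=p_B-p_A$. Then $\sigma_e^{(k)}=\gamma_2(y^{(k+1)}-\rho y^{(k)})$, which gives

$$y^{(0)}=\hat y_k+\rho^{-k}y^{(k)},\qquad\hat y_k=-\frac1{\gamma_2}\sum_{l<k}\rho^{-l-1}\sigma_e^{(l)}.\tag{7}$$

This is the estimator of [1, Theorem 2]. We use it only at the times in the observable set
$$\mathcal J=\big\{k:\ |\sigma_e^{(k+T)}|\le\rho^k\exp(-k^{1/4})\big\}.$$
Since $|\sigma_e^{(k+T)}|=O(\|\Phi(0,k)\|)$, part 3 of Theorem 1 shows that $\mathcal J$ is almost surely infinite. By part 1, all large $k\in\mathcal J$ satisfy
$$\rho^{-k}|y^{(k)}|\le\sqrt2\,k^{2T}\exp(-k^{1/4}).$$
Thus $\hat y_k\to y^{(0)}$ along $\mathcal J$.

(b) Let $D$ be an honest neighbor of Bob and put $e=(B,D)$. Let $z$ be the state with $(p_B,v_B)=(1,\rho-1)$, $(p_D,v_D)=-(1,\rho-1)$, and zeros elsewhere. Every $s_i$ vanishes at $z$. Fix a regular $x$. We couple a run from $x$ with a primed run from $x+\theta z$.

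Use the same weights on all edges other than $e$. Suppose that the states differ by $\theta\rho^kz$ at time $k$. By (2), they differ by $\theta\rho^{k+1}z$ at time $k+1$ provided that

$$a_e'^{(k)}=a_e^{(k)}+\theta(1-\rho)^2\rho^k/\sigma_e^{(k)}.\tag{8}$$

Given the past, (P1) couples these two weights so that (8) fails with probability at most
$$\pi_k=\alpha|\theta|\rho^k/|\sigma_e^{(k)}|,$$
where $2\alpha$ is the total variation of their density. After a failure, let the runs continue independently. If no failure ever occurs, all the $s_i^{(k)}$ agree, and so do the two views.

The numbers $\pi_0,\dots,\pi_k$ are determined before the weights of step $k$ are drawn. Hence, for every $\varepsilon>0$,
$$\Pr(\text{failure})\le\Pr\Big(\sum_k\pi_k>\varepsilon\Big)+\mathrm E\sum_k\pi_k\mathbf 1\{\pi_0+\dots+\pi_k\le\varepsilon\}.$$
The last term is at most $\varepsilon$. Since $\lambda>\rho$, part 2 of Theorem 1 gives $\sum_k\rho^k/|\sigma_e^{(k)}|<\infty$ almost surely. So the first term tends to zero with $\theta$. Therefore $\mathrm{TV}(\mathrm P_x,\mathrm P_{x+\theta z})\to0$, and Lemma 2 applies to both coordinates. ∎

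**Remark 1.** Part (b) remains true if every $s_i^{(k)}$ and every weight off the edge $(B,D)$ is published. It also has a simple sufficient condition. On $X$ we have $\det F(a)=\prod_i(1-(\gamma_2-\gamma_1)\mu_i)$, where the $\mu_i$ are the $N-1$ nonzero Laplacian eigenvalues. Since $\|\Phi\|^{2N-2}\ge|\det\Phi|$, it follows that $\lambda>\rho$ whenever $(\gamma_2-\gamma_1)\mu_{\max}<1-\rho^2$ throughout $\mathcal Q$.

#### 3.2.2 Encrypted Exchange and Operation

Known weights always disclose $s_B$, and they protect the rest of Bob's state only when consensus is slow. The algorithm of [1] hides the weights, but shows each flow to its endpoints. Bob's neighbors together therefore know his input. An agent needs only the sum of its flows, and we now reveal nothing more.

Assign to each edge $e$ a public *committee* $K_e\subseteq\mathbb V$ that contains its endpoints. Fix public nominal weights $\bar a_e>0$ and a number $\Lambda>0$, and set

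$$a_e^{(k)}=\bar a_e\prod_{h\in K_e}\omega_{e,h}^{(k)}\quad(k=0,1),\qquad a_e^{(k)}=\bar a_e\quad(k\ge2).\tag{9}$$

Agent $h$ draws $\omega_{e,h}^{(k)}$ and keeps it secret. All factors are independent, and $\log|\omega|$ is uniform on $[0,\Lambda]$. In the *positive version* every factor is positive. In the *signed version* each factor has an independent fair sign.

Algorithm 1 computes the inputs of the first two steps. Numbers are scaled to integers and represented modulo a public $M$ that is large enough to exclude overflow. Let $\kappa$ be a security parameter, and let $U_i$ be the union of the committees of the edges at $i$. Messages are encrypted for their recipient and relayed along $\mathcal G$.

> **Algorithm 1.** Information exchange at $k=0,1$.
>
> **Preparation.** Every agent generates a Paillier key with modulus above $2^{\kappa+1}M^2$. The members of each $U_i$ exchange public keys. All factors are drawn.
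>
> **Step 1** (each edge $e=(i,j)$). The members of $K_e$ hold shares $y_i=-\bar a_es_i$, $y_j=\bar a_es_j$, and $y_l=0$ for all other $l$.
>
> **Step 2** (each edge $e$, and each $h\in K_e$ in turn).
>
> (2.1) Every other member $l$ sends $\mathcal E_l(y_l)$ to $h$.
>
> (2.2) Agent $h$ draws a uniform integer $R_l\in[0,2^\kappa M^2)$ and returns $\mathcal E_l(y_l)^{\omega_{e,h}}\mathcal E_l(R_l)$.
>
> (2.3) Member $l$ decrypts and takes the result modulo $M$ as its new share. Agent $h$ replaces $y_h$ by $\omega_{e,h}y_h-\sum_lR_l$ modulo $M$.
>
> **Step 3** (each edge). Every member adds to its share a small dither, specified in Proposition 1.
>
> **Step 4** (each agent $i$). Every member of $U_i$ adds up its shares for the edges at $i$, with signs $(b_e)_i$. It splits the result into uniformly random additive parts, one for each member of $U_i$, and distributes them. Every member then sends the sum of the parts it holds to $i$. Agent $i$ adds these sums to obtain $u_i$.

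Each round of Step 2 multiplies the sum of the shares by one factor, so the shares then add up to $f_e$. From $k=2$ on, neighbors may exchange $s_i$ in the clear.

We first analyze the *ideal model*. In it, arithmetic is exact, there is no dither, and in the first two steps each agent sees only its own state, factors and input. Proposition 1 then treats the actual ciphertexts and finite precision.

Call an edge *hidden* if its committee contains an honest agent, and *exposed* otherwise. The hidden edges form a spanning subgraph $\mathcal G_{\mathcal C}$. A *block* is the set of honest agents in one component of $\mathcal G_{\mathcal C}$, when that set is nonempty. Its *block sums* are the sum of its initial positions and the sum of its initial velocities.

Let $a_*=\min_e\bar a_e$. Let $\psi(t)=t(1+\log(1/t))$ for $0<t\le1$, with $\psi(0)=0$ and $\psi(t)=1$ for $t>1$.

**Theorem 3.** Consider (2), (3) and (9) in the ideal model. Let the nominal weights satisfy (6), and let the committees, $\Lambda>0$ and the coalition $\mathcal C$ be arbitrary.

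(a) Average consensus is reached for every realization of the factors.

(b) The coalition learns all block sums.

(c) Let $x$ and $x'$ be regular initial states that agree on $\mathcal C$ and have the same block sums. In the positive version, assume also that $\sigma_e(x)\sigma_e(x')>0$ for all $e$. Put
$$\tau=\max_e\left|\log\left|\frac{\sigma_e(x')}{\sigma_e(x)}\right|\right|,\qquad\nu=\frac{\|x'-x\|_1}{a_*\min_e|\sigma_e(x)|}.$$
Then

$$\mathrm{TV}(\mathrm P_x,\mathrm P_{x'})\le m\left[\frac{\tau+3\nu}{\Lambda}+\psi\!\left(\Big(2+\frac1{\gamma_2a_*}\Big)\frac{\nu}{\Lambda^2}\right)\right].\tag{10}$$

(d) Every linear function of the initial state is private unless it is a combination of block sums and the coalition's own coordinates. In particular, an honest agent's initial position and velocity are private if and only if its block has at least two members.

Parts (c) and (d) hold even if the coalition is also given the whole state $x^{(2)}$.

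*Proof:* (a) Apply Lemma 1 from time $2$ on, and recall that $\sum_iu_i^{(k)}=0$ at every step.

(b) Let $\mathcal B$ be the block in a component $\mathcal S$ of $\mathcal G_{\mathcal C}$. Every edge leaving $\mathcal S$ is exposed. The coalition holds both endpoints and all factors of such an edge, so it knows the flow. It therefore knows $\sum_{i\in\mathcal S}u_i^{(k)}$. Subtracting its own inputs gives $Q_k=\sum_{i\in\mathcal B}u_i^{(k)}$. For any $c\in\mathcal C$, consensus and (2) yield
$$\sum_{i\in\mathcal B}v_i^{(0)}=\lim_{k\to\infty}\Big(|\mathcal B|v_c^{(k)}-\sum_{l<k}Q_l\Big),$$
$$\sum_{i\in\mathcal B}p_i^{(0)}=\lim_{k\to\infty}\Big(|\mathcal B|p_c^{(k)}-k\sum_{i\in\mathcal B}v_i^{(0)}-\sum_{l<k}(k-1-l)Q_l\Big).$$

(c) Write $x'-x=(\Delta p,\Delta v)$, $d=\|x'-x\|_1$ and $\sigma_*=\min_e|\sigma_e(x)|$. We couple the two runs so that they merge at time $2$.

*The required flows.* Suppose that the inputs of the two runs differ by

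$$\Delta u^{(0)}=-\Delta p-2\Delta v,\qquad\Delta u^{(1)}=\Delta p+\Delta v.\tag{11}$$

By (2), $\Delta p^{(1)}=-\Delta v^{(1)}=\Delta p+\Delta v$ and $x'^{(2)}=x^{(2)}$. In particular,

$$|\sigma_e'^{(1)}-\sigma_e^{(1)}|\le\gamma_2d.\tag{12}$$

Both vectors in (11) vanish on $\mathcal C$ and sum to zero on each component of $\mathcal G_{\mathcal C}$. By (1), $\Delta u^{(k)}=\sum_et_e^{(k)}b_e$, where $|t_e^{(k)}|\le d$ and $t_e^{(k)}=0$ on exposed edges. It therefore suffices to achieve

$$f_e'^{(k)}=f_e^{(k)}+t_e^{(k)}\qquad(e\in\mathbb E,\ k=0,1)\tag{13}$$

with the coalition's factors unchanged. The two views, including $x^{(2)}$, are then equal.

*Coupling one edge.* On each hidden edge select one factor drawn by an honest agent. Give all other factors the same values in both runs. On an exposed edge, (13) then holds automatically as long as no earlier step has failed, because both endpoints lie in $\mathcal C$.

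On a hidden edge, condition on the past and on the unselected factors. The two flows are $c_e\omega\sigma$ and $c_e\omega'\sigma'$, where $\omega,\omega'$ are the selected factors and $|c_e|\ge a_*$.

The density of a factor has total variation $2/\Lambda$, so $\mathrm{TV}(\omega+t,\omega)\le|t|/\Lambda$. Since $\log|\omega|$ is uniform, we also have $\mathrm{TV}(\chi\omega,\omega)\le|\log|\chi||/\Lambda$ for $\chi>0$. In the signed version this holds for all $\chi\ne0$. Divide (13) by $c_e\sigma$, and apply the triangle inequality and (P1). The selected factors can be coupled so that (13) fails with probability at most

$$\frac1\Lambda\left(\frac{d}{a_*|\sigma|}+\left|\log\left|\frac{\sigma'}{\sigma}\right|\right|\right),\tag{14}$$

provided that $\sigma\sigma'\neq0$, and that $\sigma\sigma'>0$ in the positive version. Do this independently for different edges. If the proviso fails, or an earlier step has failed, draw the two factors independently. Each run then has the correct law.

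*Step $0$.* By (14), each edge fails with probability at most $(\nu+\tau)/\Lambda$.

*Step $1$.* Condition on all factors of step $0$ except one factor of $e$. That factor has density at most $1/\Lambda$. By (5), $\sigma_e^{(1)}$ is an affine function of it, with slope of modulus at least $2\gamma_2a_*\sigma_*$. Hence

$$\Pr\big(|\sigma_e^{(1)}|\le\varepsilon\big)\le H\varepsilon,\qquad H=\frac1{\gamma_2a_*\sigma_*\Lambda}.\tag{15}$$

The event $|\sigma_e^{(1)}|\le2\gamma_2d$ thus has probability at most $2\nu/\Lambda$.

Outside this event, and if step $0$ succeeded, (12) shows that $\sigma'$ and $\sigma$ have the same sign and that $|\log(\sigma'/\sigma)|\le2\gamma_2d/|\sigma|$. By (14), the failure probability is then at most $\min(1,\beta/|\sigma_e^{(1)}|)$, where $\beta=d(1/a_*+2\gamma_2)/\Lambda$. By (15),
$$\mathrm E\min\big(1,\beta/|\sigma_e^{(1)}|\big)\le\int_0^1\min(1,H\beta/y)\,dy=\psi(H\beta).$$
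Since $H\beta=(2+1/(\gamma_2a_*))\nu/\Lambda^2$, summing over the edges and the two steps gives (10).

(d) For such a function $\varphi$, there is a state $z$ with $\varphi(z)\ne0$ that vanishes on $\mathcal C$ and has zero block sums. For regular $x$ and small $\theta$, part (c) applies to $x'=x+\theta z$. Both $\tau$ and $\nu$ tend to zero with $\theta$, so Lemma 2 applies. The last assertion follows from this and (b). ∎

**Corollary 1.** In the setting of Theorem 3, let $K_e$ consist of the agents within distance $r\ge0$ of an endpoint of $e$. An honest agent's initial position and velocity are private if and only if another honest agent lies within distance $2r+2$. If $2r+2$ is at least the diameter of $\mathcal G$, all honest agents form one block. Every honest agent is then private against every coalition of at most $N-2$ agents.

*Proof:* The edges whose committees contain a given agent form a connected subgraph. Its nodes are those within distance $r+1$ of that agent. The hidden edges are the union of these subgraphs over the honest agents. Two of the subgraphs share a node exactly when their centers are within distance $2r+2$. ∎

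The last conclusion is optimal. Under any protocol that reaches average consensus, an agent finds $\bar v$ and $\bar p$ from its own trajectory. A coalition therefore always learns the sums over all honest agents.

For $r=0$, each weight has two factors as in [1], and messages travel at most two hops. Against a single curious agent every edge is then hidden. So every other agent is private on any connected graph with $N\ge3$, including agents with one neighbor. The impossibility argument of [1] does not apply, because it assumes that Alice receives Bob's individual flow.

We now return to the actual algorithm. An exact integer product can reveal information through its divisors, and the dither of Step 3 guards against this.

Assume that the gains, the nominal weights and the initial states have a fixed finite binary format. Round the factors to $w$ binary places and put $\eta=2^{-w/2}$. Let $\delta_k\le2^{-w}$ be a power of two such that all initial coordinates, and all products $a_e\sigma_e$ at step $k$, are multiples of $\delta_k$. The dithers at step $k$ are independent and uniform on the multiples of $\delta_k$ in $[-\eta,\eta]$.

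**Proposition 1.** Run Algorithm 1 with these choices, and use (3) exactly for $k\ge2$, with nominal weights satisfying (6). Then average consensus is reached. Let $x,x'$ be as in Theorem 3(c), and assume DCR. No polynomial-time coalition can distinguish $x$ from $x'$, even given $x^{(2)}$, with advantage greater than the right side of (10) plus $O(2^{-w/2})$ plus a term negligible in $\kappa$. The implied constant does not depend on $w$ or $\kappa$.

*Proof:* Each dithered flow enters its two endpoints with opposite signs. Hence the proof of Theorem 3(a) is unchanged.

We next show that the messages can be simulated. In one exchange of Step 2, agent $h$ sees only a ciphertext under the key of $l$. Agent $l$ sees a fresh encryption of $\omega y_l+R_l$, where $0\le\omega y_l<M^2$ for the representatives modulo $M$. Given its residue modulo $M$, this integer is within TV distance $2^{-\kappa}$ of a uniform element of $[0,2^\kappa M^2)$ with that residue. The exchange thus securely implements the operation that gives $h$ a uniform residue $R$ and gives $l$ the residue $\omega y_l+R$.

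By semantic security and the composition theorem for passive adversaries [21], we may replace the exchanges and the encrypted channels by their ideal versions. Everything that the coalition receives from honest agents in Step 2 is then uniform and independent. The same holds in Step 4, subject only to the constraint that the sums delivered to $i\in\mathcal C$ add up to $u_i$. So the messages can be simulated, jointly with the states of all agents, from the coalition's states, factors, dithers and control inputs.

It remains to bound the TV distance of these data together with $x^{(2)}$. Repeat the coupling of Theorem 3(c) with the selected factors unrounded, and with $c_e$ formed from the other, rounded, factors. We still have $|c_e|\ge a_*$. On each edge, keep all dithers equal except that of the selected honest agent.

When $c_e\omega'\sigma'=c_e\omega\sigma+t_e$, rounding $\omega$ and $\omega'$ leaves a discrepancy of size $O(2^{-w})$. This discrepancy is a multiple of $\delta_k$, because $t_e$ is an integer combination of initial coordinates. The honest agent's dither can be coupled to cancel it, with failure probability $O(2^{-w}/\eta)$.

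Finally, $\sigma_e^{(1)}$ lies within $O(\eta)$ of its ideal value, so (15) acquires an additive $O(\eta)$. Both corrections are $O(2^{-w/2})$. ∎

**Remark 2.** For fixed $x,x'$ the bound (10) is $O(1/\Lambda)$ as $\Lambda\to\infty$, and this order cannot be improved in general. Suppose that the coalition contains a leaf, with incident edge $e$. That agent sees $\pm a_e^{(0)}\sigma_e(x)$ under any implementation of (3).

Let $a_e^{(0)}$ have any state-independent law for which $\log|a_e^{(0)}|$ lies in an interval of length $\Lambda'$. In (9), $\Lambda'=|K_e|\Lambda$. The two laws of the logarithm of the observed magnitude are translates by $\tau_e=|\log|\sigma_e(x')/\sigma_e(x)||$. If $\tau_e>0$, then $\lfloor\Lambda'/\tau_e\rfloor+1$ such translations make the supports disjoint. The triangle inequality gives
$$\mathrm{TV}(\mathrm P_x,\mathrm P_{x'})\ge\frac{\tau_e}{\Lambda'+\tau_e}.$$
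The same leaf sees whether $\sigma_e(x)=0$, so regularity cannot be dropped either.

**Remark 3.** Parts (a), (b) and (d) of Theorem 3 hold for arbitrarily small $\Lambda$. Making (10) small for distant states requires a large $\Lambda$. With committees of size $q$, the first two steps can then amplify the disagreement by a factor of order $e^{2q\Lambda}$, which adds $O(q\Lambda)$ steps to the convergence time. As in [1], the guarantee concerns initial states only.

Table 1 summarizes the results for an honest agent that has a neighbor in the coalition.

| Distance to the nearest other honest agent | Known weights (Assumption 1) | Algorithm 1, $r=0$ | Algorithm 1, $2r+2\ge$ diameter |
|---|---|---|---|
| $1$ | private if and only if $\lambda>\rho$ | private | private |
| $2$ | learned | private | private |
| $3$ or more | learned | learned | private |
| no other honest agent | learned | learned | learned |

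*Table 1. Status of the initial position and velocity, in the sense of Definition 2, for exact arithmetic and ideal encryption.*

## 4 Numerical Examples

Both examples use the gains $\gamma_1=0.3$ and $\gamma_2=0.6$ of [1], so $\rho=0.5$. They can be checked by hand.

**Known weights.** Take a triangle with one curious agent and all weights near $\bar a$. The nominal modes are the roots of $z^2-(2-1.8\bar a)z+1-0.9\bar a$.

For $\bar a=1$ their modulus is $\sqrt{0.1}\approx0.32$. With sufficiently narrow weight intervals, every $F(a)$ has norm below $0.5$ in a suitable common norm. So $\lambda<\rho$, and the curious agent learns both other initial states.

For $\bar a=0.8$ the modulus is $\sqrt{0.28}\approx0.53$, so narrow intervals still give consensus. If all weights stay below $0.83$, Remark 1 gives $\lambda>\rho$, and both honest agents are private.

**Encrypted weights.** Take the network of [1], with edges $12$, $13$, $23$, $34$ and nominal weights $0.1$. Its initial state $p=(20,30,50,90)$, $v=(30,-20,10,-40)$ has $s=(24,-3,21,3)$ and is regular. The diameter is two, so $r=0$ gives a single block for every coalition.

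Let $\mathcal C=\{3\}$, the only neighbor of agent 4. Use positive factors with $e^\Lambda=5$. Suppose that the factors of agent 3 equal $1$, and that all weights in the first two steps equal $0.2$. Now change the initial positions to $p'=(21,30,50,89)$. Equations (11) and (13) give the following admissible weights, shown to three decimals.

| | $a'_{12}$ | $a'_{13}$ | $a'_{23}$ | $a'_{34}$ |
|---|---|---|---|---|
| $k=0$ | 0.198 | 0.485 | 0.200 | 0.251 |
| $k=1$ | 0.202 | 0.104 | 0.200 | 0.164 |

Agent 3 receives the same inputs in both runs, starting with $u_3^{(0)}=-7.8$. The two runs coincide from $k=2$ on. One extra unit of flow passes through agent 3 in the first step and returns in the second, without changing its input.

## 5 Conclusion

We have determined which linear functions of the initial state an honest-but-curious coalition learns when second-order agents decrypt only their total inputs. They are the combinations of its own coordinates and the block sums. With sufficiently large committees, these reduce to what average consensus itself discloses. For independent random weights known to their endpoints, a neighbor of the coalition is private exactly when it has an honest neighbor and $\lambda>1-\gamma_1/\gamma_2$. Directed graphs, input saturation and agents that deviate from the protocol are not covered.

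## References

[1] W. Fang, M. Zamani, Z. Chen. Secure and privacy preserving consensus for second-order systems based on Paillier encryption. arXiv:1805.01065, 2018.

[2] M. Schulze Darup, A. B. Alexandru, D. E. Quevedo, G. J. Pappas. Encrypted control for networked systems: An illustrative introduction and current challenges. arXiv:2010.00268, 2020.

[3] R. Olfati-Saber, R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automatic Control* 49, 2004.

[4] D. Xie, S. Wang. Consensus of second-order discrete-time multi-agent systems with fixed topology. *J. Math. Anal. Appl.* 387, 2012.

[5] Y. Mo, R. M. Murray. Privacy preserving average consensus. *IEEE Trans. Automatic Control* 62, 2017.

[6] E. Nozari, P. Tallapragada, J. Cortés. Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. *Automatica* 81, 2017.

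[7] N. Gupta, J. Katz, N. Chopra. Information-theoretic privacy in distributed average consensus. arXiv:1809.01794, 2018.

[8] Y. Wang. Privacy-preserving average consensus via state decomposition. *IEEE Trans. Automatic Control* 64, 2019.

[9] M. Ruan, H. Gao, Y. Wang. Secure and privacy-preserving consensus. *IEEE Trans. Automatic Control* 64, 2019.

[10] F. Ye, X. Cao, M.-Y. Chow, L. Cai. Privacy-preserving average consensus: Fundamental analysis and a generic framework design. *IEEE Trans. Information Theory* 70(4), 2024.

[11] S. Zhang, T. Ohlson Timoudas, M. A. Dahleh. Consensus with preserved privacy against neighbor collusion. arXiv:2011.09646, 2020.

[12] A. B. Alexandru, G. J. Pappas. Private weighted sum aggregation. arXiv:2010.10640, 2020.

[13] K. Teranishi, K. Kogiso, T. Tanaka. Faithful and privacy-preserving implementation of average consensus. arXiv:2503.09381, 2025.

[14] W. Yu, C. Ji, J. Bjerva, Q. Li. When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning. arXiv:2609.08476, 2026.

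[15] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. *Proc. STOC*, 1987.

[16] P. Paillier. Public-key cryptosystems based on composite degree residuosity classes. *Proc. EUROCRYPT*, 1999.

[17] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. *Math. Res. Lett.* 8, 2001.

[18] H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.* 31, 1960.

[19] Y. Benoist, J.-F. Quint. Central limit theorem for linear groups. *Ann. Probab.* 44(2), 1308–1340, 2016.

[20] N. Gilboa. Two party RSA key generation. *Proc. CRYPTO*, 1999.

[21] R. Canetti. Security and composition of multiparty cryptographic protocols. *J. Cryptology* 13, 2000.

[22] Q. Deng, K. Liu, Y. Zhang. Privacy-preserving consensus of double-integrator multi-agent systems with input constraints. *IEEE Trans. Emerging Topics in Computational Intelligence*, 2024.
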